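# ORBGRAND: Worst Bit Channels and Minimax Rank Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered reliability bits guessing random additive noise decoding (ORBGRAND) weights each bit by the rank of its reliability, and its rate loss is numerically small on familiar channels. We ask what rate it guarantees when only the mutual information of the channel is known, and which rank weights guarantee the most. We answer both questions exactly for memoryless binary-input channels with uniform input, with ranks taken from the true log-likelihood ratios and rates measured by the generalized mutual information (GMI). The worst channel for ORBGRAND is an erasure channel or a binary symmetric channel, and the largest loss is about 0.154 bit. For each value of the mutual information, the best weights are unique up to scale and have a closed form. They need less than 1.5 times the minimum redundancy, whereas ORBGRAND can need an unbounded multiple. As the mutual information $c$ tends to zero, they raise the guaranteed rate from $3c^2/(2\ln 2)$ to $4c/\ln(1/c)$ bits, and these two asymptotic rates are exact for arbitrary codebooks as well. Finally, bit-interleaved coded modulation (BICM) with Gray labeling and joint ranking approaches the largest loss on the Gaussian channel as the constellation grows, at a suitably scaled noise level.

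## I. Introduction

Guessing random additive noise decoding (GRAND) [1] tests error patterns one by one until it reaches a codeword. Soft GRAND [2] orders the patterns by the log-likelihood ratios (LLRs) and is a maximum-likelihood decoder. ORBGRAND [3] replaces each LLR magnitude by its rank, so that one precomputed list of patterns serves every channel.

The GMI of ORBGRAND was derived for the additive white Gaussian noise (AWGN) channel in [4]. Li and Zhang [5] extended it to general bit channels. They traced its gap from the mutual information to the nonlinearity of the distribution function $\Psi$ of the LLR magnitude, and found small gaps for BICM up to 16QAM. The gap was later expressed as a relative entropy [7]. It disappears when the ranks are companded by $\Psi^{-1}$ [6], and the order of the patterns can also be optimized for a given channel [8]. Both remedies need the channel law. Under channel uncertainty, Razeghi [9] obtains minimax query orders, but these depend on the full soft observation. To our knowledge, neither the largest possible loss of ORBGRAND nor the best weights for an unknown $\Psi$ have been determined.

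In this paper, the designer of the weights knows only that the mutual information is at least $c$. Theorem 1 gives the exact worst-case GMI of ORBGRAND. Theorem 2, our main result, gives the weights with the largest worst-case GMI. They always jump by the same factor, about 3.528, at normalized rank $1-c$, and their form changes at $c\approx0.567$. Theorem 3 compares the two decoders at high and low rates, and includes converses for arbitrary codebooks. Throughout, optimality is among decoders that sum rank weights. Other query orders are not considered.

Several ideas come from earlier work. Matching a metric to the worst member of a convex class of channels is due to Csiszár and Narayan [10]; see also [11]. Our class is not convex in the relevant sense, and the task is to find the worst member of its convex hull. The binary erasure channel (BEC) and the binary symmetric channel (BSC) are known to be extremal for other quantities at fixed capacity [12], and maximin rank scores have been studied in hypothesis testing [13]. Our converse for arbitrary codebooks adapts the auxiliary-channel method of [14], [15].

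Section II sets up the model. Section III contains the worst-case analysis, Section IV applies it to BICM, and Section V concludes.

## II. System Model and Rank-Weighted GRAND

### A. System Model

Rates are in bits and $\log$ has base 2. We write $h$ for the binary entropy function, $h^{-1}$ for its inverse with values in $[0,\frac12]$, and $\langle f,g\rangle=\int_0^1 fg\,du$.

A bit channel is a memoryless channel with input $\pm1$ and output densities $q_\pm$ with respect to some measure. No symmetry is assumed. Its LLR is $\mathsf T=\ln(q_+(\mathsf Y)/q_-(\mathsf Y))\in[-\infty,\infty]$, and $\Psi$ is the distribution function of $|\mathsf T|$ under uniform input. The hard decision $\hat{\mathsf X}_n$ is the sign of $\mathsf T_n$, and $\mathsf R_n$ is the rank of $|\mathsf T_n|$ in a block of length $N$, in increasing order. Ties in signs and ranks are broken uniformly at random.

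To represent the tie-breaking, take independent uniform variables $\mathsf V_n$ on $(0,1)$, and let $\mathsf U_n$ be the value of $\Pr[|\mathsf T|<t]+\mathsf V_n\Pr[|\mathsf T|=t]$ at $t=|\mathsf T_n|$. Under i.i.d. uniform input, the $\mathsf U_n$ are i.i.d. uniform and their ranks are the $\mathsf R_n$. We call

$$p(u)=\Pr[\hat{\mathsf X}\ne\mathsf X\mid \mathsf U=u]=\frac1{1+e^{\Psi^{-1}(u)}}$$

the *profile* of the channel. It is nonincreasing with values in $[0,\frac12]$, and the mutual information is

$$I(p)=1-\int_0^1h(p(u))\,du .$$

Conversely, every such function is the profile of a symmetric channel $W_p$, which outputs a uniform $\mathsf U$ together with the input flipped with probability $p(\mathsf U)$. A BSC has a constant profile. The BEC with erasure probability $\delta$ has profile $\frac12\mathbf 1_{(0,\delta)}$.

### B. Rank-Weighted GRAND

A *weight function* is a Riemann integrable $\gamma:[0,1]\to[0,\infty)$ with positive integral. Put $\Gamma(u)=\int_0^u\gamma$. Without a query limit, GRAND with weights $\gamma$ selects a message $j$ that minimizes

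$$\mathsf D(j)=\frac1N\sum_{n=1}^N\gamma(\mathsf R_n/N)\,\mathbf 1\big(x_n(j)\ne\hat{\mathsf X}_n\big).$$

ORBGRAND is the case $\gamma(u)=u$, which we mark with the subscript ORB. The GMI is

$$I_\gamma(p)=1-\inf_{\theta\ge0}\left\{\int_0^1\log\big(1+2^{-\theta\gamma(u)}\big)du+\theta\langle\gamma,p\rangle\right\}.\tag{1}$$

For ORBGRAND this is [5, Theorem 1], and the same argument shows that i.i.d. uniform codebooks achieve (1) for every $\gamma$. Indeed, the Glivenko–Cantelli theorem and bounded convergence give

$$\frac1N\sum_n\mathbb E\big|\gamma(\mathsf R_n/N)-\gamma(\mathsf U_n)\big|\to0,\tag{2}$$

so the metric of the sent codeword tends to $\langle\gamma,p\rangle$ in probability. For any other codeword, the conditional mean of $2^{-N\theta\mathsf D(j)}$ is $\prod_{r=1}^N\frac12(1+2^{-\theta\gamma(r/N)})$. The Chernoff and union bounds then give (1).

We use two properties of (1). First, $I_\gamma(p)$ depends on $p$ only through $\langle\gamma,p\rangle$, and is nonincreasing in it. Second, the expression in braces is a cross-entropy, so that

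$$I(p)-I_\gamma(p)=\inf_{\theta\ge0}\int_0^1 d\Big(p(u)\,\Big\|\,\frac1{1+2^{\theta\gamma(u)}}\Big)du,\tag{3}$$

where $d$ is binary relative entropy. For ORBGRAND, this representation appears in [7].

Fix $c\in(0,1)$ and write $\delta=1-c$. The *guaranteed rate* of $\gamma$ and its best value are

$$G_\gamma(c)=\inf_{p:\,I(p)\ge c}I_\gamma(p),\qquad G^*(c)=\sup_\gamma G_\gamma(c).$$

These values do not rely on ties. A profile $p$ in the class is approximated within the class by $(1-\epsilon)p+\epsilon'(1-u)$ with $0<\epsilon'\ll\epsilon$, and the latter has continuous $\Psi$.

## III. Worst-Case GMI Analysis

Two families of channels with mutual information $c$ will be extremal. For $x\ge1$, let

$$f(x)=\frac1{2h^{-1}(1/x)},\qquad g(x)=\frac1{1-2h^{-1}(1-1/x)},$$

and define profiles $A_b$, $\delta\le b\le1$, and $B_v$, $c\le v\le1$, by

$$A_b=\frac{\mathbf 1_{(0,b)}}{2f(b/\delta)},\qquad 1-2B_v=\frac{\mathbf 1_{(1-v,1)}}{g(v/c)}.$$

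The channel $A_b$ is a BSC with probability $b$ and is noiseless otherwise. The channel $B_v$ is a BSC with probability $v$ and erases otherwise. In both cases the receiver knows which occurred. Each family runs from the BEC to the BSC of mutual information $c$, and

$$\langle\gamma,A_b\rangle=\frac{\Gamma(b)}{2f(b/\delta)},\qquad\langle\gamma,1-2B_v\rangle=\frac{\Gamma(1)-\Gamma(1-v)}{g(v/c)}.\tag{4}$$

### A. Worst-Case GMI of ORBGRAND

Put

$$J_0(\theta)=\int_0^\theta\ln(1+e^{-x})\,dx,\qquad J_1(\theta)=\int_0^\theta\frac{x\,dx}{1+e^x},\qquad\Phi(D)=\inf_{\theta>0}\Big\{\frac{J_0(\theta)}\theta+\theta D\Big\}.$$

Then $I_{\rm ORB}(p)=1-\Phi(\langle u,p\rangle)/\ln2$.

**Theorem 1.** *For every $c\in(0,1)$,*

$$G_{\rm ORB}(c)=1-\frac1{\ln2}\,\Phi\Big(\max\Big\{\frac{\delta^2}4,\ \frac{h^{-1}(\delta)}2\Big\}\Big).\tag{5}$$

*The worst case is attained by the BEC for $c$ below a threshold $c_1\approx0.605$, and by the BSC above it. Let $\theta^*\approx2.187$ solve $J_1(\theta^*)=(\ln2)^2$. Then every bit channel satisfies*

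$$I-I_{\rm ORB}\le\Delta:=\log(1+e^{-\theta^*})\approx0.154,$$

*with equality for the BEC with erasure probability $\delta^*=2\ln2/\theta^*\approx0.634$.*

*Proof.* We use the following lemma, which is proved in Appendix A.

**Lemma 1.** *If $\gamma$ is nondecreasing, the maximum of $\langle\gamma,p\rangle$ subject to $I(p)\ge c$ is attained at some $A_b$ or $B_v$.*

If $A_b$ has crossover probability $s$, then $\langle u,A_b\rangle=\delta^2s/(2h(s)^2)$. We have

$$\frac{sh'(s)}{h(s)}=1+\frac{\log(1-s)}{h(s)}.$$

This is strictly decreasing, because $-\log(1-s)/s$ increases and $h(s)/s$ decreases. Hence $\ln(h(s)^2/s)$ is strictly concave in $\ln s$, and $\langle u,A_b\rangle$ is largest at an end of the family.

Next, $\mu(y)=1-2h^{-1}(1-y)$ is concave, and

$$\langle u,1-2B_v\rangle=\tfrac12(2-v)\cdot v\mu(c/v).$$

Both factors are positive and concave in $v$. The product is therefore log-concave, and is smallest at an end of the family. The two ends are the BEC and the BSC, where $\langle u,p\rangle$ equals $\delta^2/4$ and $h^{-1}(\delta)/2$. This proves (5).

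With $s=h^{-1}(\delta)$, the BSC is the worse channel exactly when $h(s)^2/s<2$. This ratio tends to $0$ as $s\to0$, exceeds $2$ at $s=0.08$, and equals $2$ at $s=\frac12$. By the concavity above, it crosses $2$ exactly once in $(0,\frac12)$. The crossing is at $s\approx0.078$, which gives $c_1$.

It remains to maximize the loss, which we do in nats. For $0<D<\frac14$, the minimizer $\theta(D)$ in $\Phi$ solves $J_1(\theta)=\theta^2D$ and decreases from $\infty$ to $0$. Also $\Phi'(D)=\theta(D)$. The loss on the BEC is $\Phi(\delta^2/4)-\delta\ln2$, and its derivative in $\delta$ is

$$\theta\delta/2-\ln2=\sqrt{J_1(\theta)}-\ln2 .$$

This decreases from $\pi/\sqrt{12}-\ln2>0$ to $-\ln2$, so the loss is largest at $\theta=\theta^*$, $\delta=\delta^*$. There it equals $(J_0(\theta^*)-J_1(\theta^*))/\theta^*$, which is $\ln(1+e^{-\theta^*})$ by integration by parts. Since $J_1(2.2)>0.483>(\ln2)^2$, this value exceeds $\ln(1+e^{-2.2})>0.105$.

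The BSC matters only for $s\le0.08$. As $J_0\le\pi^2/12$, its loss is at most

$$\frac{\pi^2}{12\theta}+\frac{\theta s}2-h(s)\ln2$$

for every $\theta>0$, and this bound is convex in $s$. Take $\theta=10$ on $[0,0.03]$ and $\theta=6$ on $[0.03,0.08]$. The four endpoint values are below $0.083$, $0.098$, $0.093$ and $0.099$. The BEC therefore gives the overall maximum. ∎

### B. Minimax Rank Weights

For $0<s<\frac12$, define

$$\rho(s)=\frac{(1-2s)\,h(s)}{2s\,(1-h(s))}.$$

By Lemma 2 below, $\rho$ has a unique minimizer $s_0$. The values $\rho(0.08)\approx3.5319$, $\rho(0.09)\approx3.5284$ and $\rho(0.1)\approx3.5329$ then show that $0.08<s_0<0.1$. Numerically $s_0\approx0.0891$, and we set

$$\rho_0=\rho(s_0)\approx3.528,\qquad\delta_0=h(s_0)\approx0.433,\qquad c_0=1-\delta_0\approx0.567 .$$

**Theorem 2.** *For $c\ge c_0$, let*

$$\gamma_c(u)=\begin{cases}1,&0\le u\le\delta,\\ \rho_0,&\delta<u\le\delta/\delta_0,\\ f'(u/\delta),&\delta/\delta_0<u\le1,\end{cases}$$

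*and for $c\le c_0$, let*

$$\gamma_c(u)=\begin{cases}\rho_0\,g'\big((1-u)/c\big),&0\le u<1-c/c_0,\\ 1,&1-c/c_0\le u\le\delta,\\ \rho_0,&\delta<u\le1.\end{cases}$$

*Then $\gamma_c$ maximizes $G_\gamma(c)$ over all weight functions, monotone or not. Every maximizer equals a positive multiple of $\gamma_c$ almost everywhere. The maximum is the GMI of $\gamma_c$ on the BEC:*

$$G^*(c)=1-\min_{\theta\ge0}\left\{\int_0^1\log\big(1+2^{-\theta\gamma_c(u)}\big)du+\frac\theta2\int_0^\delta\gamma_c(u)\,du\right\}.\tag{6}$$

*Proof.* The function $\rho$ gives the slopes of the chords of $f$ and $g$ from the point $(1,1)$:

$$\frac{f(x)-1}{x-1}=\rho(s)\ \text{ at }x=\frac1{h(s)},\qquad\frac{g(x)-1}{x-1}=\frac1{\rho(s)}\ \text{ at }x=\frac1{1-h(s)}.\tag{7}$$

We need two more lemmas, also proved in Appendix A.

**Lemma 2.** *The function $\rho$ strictly decreases up to a point $s_0$ and strictly increases after it. The function $f$ is convex on $[1/\delta_0,\infty)$, with $f'(1/\delta_0)=\rho_0$. The function $g$ is concave on $[1/c_0,\infty)$, with $g'(1/c_0)=1/\rho_0$.*

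**Lemma 3.** *The maximum in Lemma 1 is attained at some $A_b$ if $c\ge c_0$, and at some $B_v$ if $c\le c_0$.*

*Step 1: the worst channels for $\gamma_c$.* By Lemma 2, $\gamma_c$ is positive and nondecreasing. Let $\Gamma_c$ be its integral, and let $D_c=\Gamma_c(\delta)/2$ be the value of $\langle\gamma_c,p\rangle$ on the BEC.

Suppose $c\ge c_0$, and put $x=b/\delta$. Then $\Gamma_c(b)/\delta$ equals $1+\rho_0(x-1)$ for $1\le x\le1/\delta_0$, and equals $f(x)$ for larger $x$. By (7), it never exceeds $f(x)$. So (4) gives $\langle\gamma_c,A_b\rangle\le D_c$, with equality for

$$b\in\mathcal K:=\{\delta\}\cup[\delta/\delta_0,1].$$

Suppose $c\le c_0$, and put $x=v/c$. Then $(\Gamma_c(1)-\Gamma_c(1-v))/(\rho_0c)$ equals $1+(x-1)/\rho_0$ for $1\le x\le1/c_0$, and equals $g(x)$ for larger $x$. By (7), it is never below $g(x)$. So (4) gives

$$\langle\gamma_c,1-2B_v\rangle\ge\rho_0c=\Gamma_c(1)-2D_c.\tag{8}$$

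Thus $\langle\gamma_c,B_v\rangle\le D_c$, with equality for

$$v\in\mathcal K:=\{c\}\cup[c/c_0,1].$$

In both cases Lemma 3 shows that $D_c$ is the maximum of $\langle\gamma_c,p\rangle$ over the whole class. Hence $G_{\gamma_c}(c)$ is the right side of (6).

*Step 2: a least favorable mixture.* As $\theta$ increases from $0$ to $\infty$, the quantity $\langle\gamma_c,(1+2^{\theta\gamma_c})^{-1}\rangle$ decreases continuously from $\Gamma_c(1)/2>D_c$ to $0$. Choose $\theta_c>0$ so that

$$\bar p=\frac1{1+2^{\theta_c\gamma_c}}\quad\text{satisfies}\quad\langle\gamma_c,\bar p\rangle=D_c.$$

By Step 1 and (3),

$$G_{\gamma_c}(c)=I_{\gamma_c}(\bar p)=I(\bar p).\tag{9}$$

We claim that $\bar p$ is an average of profiles of mutual information $c$.

Let $c\ge c_0$. The function $\bar p$ is positive and nonincreasing, and it is constant on $(0,\delta)$ and on $(\delta,\delta/\delta_0)$. It is therefore an integral of the indicators $\mathbf 1_{(0,b)}$, $b\in\mathcal K$, against a positive measure. After rescaling the indicators,

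$$\bar p=\int_{\mathcal K}A_b\,\lambda(db)\quad\text{a.e.}$$

for a finite positive measure $\lambda$. Pairing both sides with $\gamma_c$ gives $D_c=D_c\lambda(\mathcal K)$. So $\lambda$ is a probability measure.

Let $c\le c_0$. As a function of $1-u$, the function $1-2\bar p$ is positive and nonincreasing, and it is constant on $(0,c)$ and on $(c,c/c_0)$. Hence $1-2\bar p=\int_{\mathcal K}(1-2B_v)\lambda(dv)$ a.e. for a finite positive $\lambda$. Pairing with $\gamma_c$ gives $\rho_0c=\rho_0c\,\lambda(\mathcal K)$. Again $\lambda$ is a probability measure, and $\bar p=\int B_v\,\lambda(dv)$.

*Step 3: optimality and uniqueness.* Let $\gamma$ be any weight function. Some profile $p$ in the mixture has $\langle\gamma,p\rangle\ge\langle\gamma,\bar p\rangle$. By (3) and (9),

$$G_\gamma(c)\le I_\gamma(p)\le I_\gamma(\bar p)\le I(\bar p)=G_{\gamma_c}(c).$$

If equality holds throughout, the infimum in (3) vanishes for $\bar p$. This infimum is attained, since $\langle\gamma,\bar p\rangle>0$. Thus $\theta\gamma=\theta_c\gamma_c$ a.e. for some $\theta$. ∎

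### C. Discussion on the Gain over ORBGRAND

At $c=c_0$, the optimal weights take only the values $1$ and $\rho_0$. The decoder then needs only to select the least reliable 43% of the bits, and a full sort cannot improve its guarantee. At this point (5) and (6) evaluate to about $0.439$ and $0.472$.

The difference is more pronounced at high and low rates. There we can also allow arbitrary codebooks, which matters because the GMI need not be the limit of a mismatched decoder. Let $C_\gamma(W)$ be the supremum of the rates at which some sequence of codebooks, possibly designed for $W$, has vanishing average error probability with weights $\gamma$. Define

$$\hat G_\gamma(c)=\inf_{W:\,I\ge c}C_\gamma(W),\qquad\hat G^*(c)=\sup_\gamma\hat G_\gamma(c).$$

Clearly $G_\gamma\le\hat G_\gamma$.

**Theorem 3.**

*(a) For every $c\in(0,1)$, we have $1-G^*(c)<\frac32(1-c)$. In contrast, $(1-\hat G_{\rm ORB}(c))/(1-c)\to\infty$ as $c\to1$.*

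*(b) As $c\to0$,*

$$G_{\rm ORB}(c)\sim\hat G_{\rm ORB}(c)\sim\frac{3c^2}{2\ln2},\qquad G^*(c)\sim\hat G^*(c)\sim\frac{4c}{\ln(1/c)}.$$

*Proof.* See Appendix B. ∎

For example, at $c=0.9$ ORBGRAND guarantees a GMI of about $0.789$, while $\gamma_c$ guarantees more than $0.85$. Part (b) shows that no choice of weights and codebooks avoids a logarithmic factor at low rates.

## IV. Application in BICM

Consider BICM with $m$ independent uniform label bits and ideal interleaving [16]. Let $I_i$ be the mutual information of level $i$, and let $I_{\rm BICM}=\sum_iI_i$.

If each level has its own code and its own ranking, ORBGRAND achieves the sum $I_{\rm sep}$ of the $m$ GMIs. This is the quantity evaluated in [5]. With one code and a joint ranking, as in [6], each coded bit sees a uniformly chosen level that is known to the receiver. This is a single bit channel of mutual information $c=I_{\rm BICM}/m$. Let $I_{\rm joint}$ be $m$ times its ORBGRAND GMI.

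By Theorem 1, both $I_{\rm sep}$ and $I_{\rm joint}$ are at least $I_{\rm BICM}-m\Delta$ for every constellation, labeling and memoryless channel. By Theorem 3, joint ranking with $\gamma_c$ achieves at least $m-\frac32(m-I_{\rm BICM})$. For joint ranking, the constant $\Delta$ cannot be reduced even under Gaussian noise and Gray labeling.

**Proposition 1.** *Fix $\delta\in(0,1)$. Take $2^m$-PAM with unit spacing and binary reflected Gray or natural labeling, in AWGN of standard deviation $\sigma=2^{\delta m}$. As $m\to\infty$,*

$$\frac{I_{\rm BICM}}m\to1-\delta,\qquad\frac{I_{\rm sep}}m\to1-\delta,\qquad\frac{I_{\rm joint}}m\to1-\frac{\Phi(\delta^2/4)}{\ln2}.$$

*For $\delta=\delta^*$, the loss of joint ranking per coded bit tends to $\Delta$.*

*Proof.* The $i$-th most significant label bit changes at fewer than $2^i$ midpoints between adjacent constellation points. Estimate it from the point nearest to the output. An error requires either that the noise exceed $m\sigma$ in magnitude, or that the sent point lie within $m\sigma$ of such a midpoint. The error probability is thus at most

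$$2e^{-m^2/2}+2^{i-m}(2m\sigma+1).$$

By Fano's inequality, $I_i\to1$ uniformly over $i\le(1-\delta-\epsilon)m$, for each $\epsilon>0$. Since the label bits are independent, $I_{\rm BICM}$ is at most the mutual information of the whole symbol, so

$$I_{\rm BICM}\le\tfrac12\log(1+4^m/\sigma^2)\le(1-\delta)m+\tfrac12 .$$

Hence, apart from $o(m)$ levels, a fraction $1-\delta$ of the levels has $I_i\to1$ and the rest have $I_i\to0$. This proves the first limit. The second follows because $I_{\rm sep}\le I_{\rm BICM}$ and $G_{\rm ORB}(c)\to1$ as $c\to1$.

For the mixed channel, $h(p(\mathsf U))$ is the entropy of the bit given the realized level and output. It lies in $[0,1]$ and has mean $1-I_i$ on level $i$. So it converges in law to a Bernoulli variable of mean $\delta$. As $p$ is monotone, $p\to\frac12\mathbf 1_{(0,\delta)}$ a.e., and $\langle u,p\rangle\to\delta^2/4$. The continuity of $\Phi$ gives the third limit. ∎

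The same limits per coded bit hold for square QAM with product labeling. The proposition concerns growing constellations with a fixed fraction of unreliable levels, so it does not conflict with the small gaps computed in [5].

## V. Conclusion

We determined the worst-case GMI of ORBGRAND at each value of the mutual information, and found in closed form the rank weights that maximize the worst-case GMI. These weights depend on one number rather than on the whole reliability distribution, and they keep the redundancy within a factor $3/2$ of the minimum. At low rates they are asymptotically optimal even when the codebook is unrestricted. Whether $\hat G^*(c)=G^*(c)$ at a fixed $c$ remains open.

## Appendix A: Proof of Lemmas 1–3

### A. Proof of Lemma 1

Moving $p$ toward $\frac12$ does not decrease $\langle\gamma,p\rangle$, so we may assume $I(p)=c$. Then $h(p(u))=\Pr[\mathsf S>u]$ a.e. for a random variable $\mathsf S\in[0,1]$ with mean $\delta$.

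Every law with mean $\delta$ is a mixture of laws with mean $\delta$ supported on at most two points. This is the standard decomposition used in Skorokhod embedding. Since $h^{-1}$ is convex, Jensen's inequality bounds $p$ a.e. by the corresponding mixture of profiles. It is therefore enough to treat these laws.

A one-point law gives the BEC. A two-point law gives a profile equal to $\frac12$ on $(0,a)$, to some $s$ on $(a,b)$, and to $0$ on $(b,1)$, where $a+h(s)(b-a)=\delta$. With $w=b-a$,

$$\langle\gamma,p\rangle=(\tfrac12-s)\,\Gamma\big(\delta-h(s)w\big)+s\,\Gamma\big(\delta+(1-h(s))w\big).$$

For fixed $s$ this is convex in $w$, because $\Gamma$ is convex. So it is largest when $w=0$, $a=0$ or $b=1$. These cases give the BEC, some $A_b$ and some $B_v$, respectively. The maximum over the two families is attained, since (4) is continuous. ∎

### B. Proof of Lemma 2

Let $\ell=\ln((1-s)/s)$, so that $h'=\ell/\ln2$. Put

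$$z_0=\ell^{-1/2},\qquad z_1=hz_0,\qquad z_2=(1-h)z_0 .$$

Differentiation gives $z_0''=Kz_0$, where

$$K(s)=\frac{3-2(1-2s)\ell}{4s^2(1-s)^2\ell^2}.$$

Since $h''z_0+2h'z_0'=0$, we also have $z_1''=Kz_1$ and $z_2''=Kz_2$. The function $(1-2s)\ell$ decreases from $\infty$ to $0$. So $K$ changes sign exactly once, from negative to positive.

With the parametrizations of (7) and $t=\frac12-s$,

$$f'(x)=\frac{\ln2}2\Big(\frac{z_1}s\Big)^2,\qquad g'(x)=\frac{\ln2}2\Big(\frac{z_2}t\Big)^2.\tag{10}$$

*The function $f$.* The derivative of $z_1/s$ has the sign of $sz_1'-z_1$. This expression tends to $0$ as $s\to0$, and its derivative is $sKz_1$. It is thus negative while $K<0$ and strictly increasing afterwards. Moreover $z_1/s\to\infty$ at both ends of $(0,\frac12)$. Hence $f'$ first strictly decreases and then strictly increases to $\infty$.

The derivative of the chord slope $(f-1)/(x-1)$ has the sign of $(x-1)f'-(f-1)$. This is negative on the concave part of $f$ and strictly increasing on the convex part. It eventually becomes positive, since the chord slope tends to $\infty$. So the chord slope has a unique minimum, and is strictly monotone on each side of it. The minimum lies in the convex part, and the chord is tangent there. By (7), this proves the statements on $\rho$ and $f$.

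*The function $g$.* Regard $z_2$ as a function of $t$. Near $t=0$ it is $t^{3/2}$ times a smooth function, so $t\,dz_2/dt-z_2\to0$. The derivative of this expression is $tKz_2$, which is first positive and then negative. Moreover $z_2/t\to0$ at both ends. Hence $g'$ first strictly increases and then strictly decreases, in $t$ and therefore also in $x$.

By (7), the chord slope of $g$ is largest at $x=1/c_0$. There $g'$ equals the chord slope $1/\rho_0$. On the convex part of $g$, the derivative strictly exceeds the chord slope. So $1/c_0$ lies in the concave part. ∎

### C. Proof of Lemma 3

Let $s_\delta=h^{-1}(\delta)$ and $r=\rho(s_\delta)$. Scale $\gamma$ so that the larger of the values of $\langle\gamma,p\rangle$ on the BEC and the BSC is $\delta/2$. By (4) and (7),

$$\Gamma(\delta)\le\delta,\qquad\Gamma(1)\le\delta f(1/\delta)=\delta+rc .$$

Let $\tilde\gamma$ equal $1$ on $(0,\delta)$ and $r$ on $(\delta,1)$. Convexity of $\Gamma$ gives $\Gamma(u)\le\int_0^u\tilde\gamma$ for all $u$. Since profiles are nonnegative and nonincreasing, $\langle\gamma,p\rangle\le\langle\tilde\gamma,p\rangle$ for every profile $p$.

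Consider a member of either family other than the BEC, with crossover probability $s$. By (4) and (7),

$$\langle\tilde\gamma,A_b\rangle=\frac\delta2\cdot\frac{1+r(b/\delta-1)}{1+\rho(s)(b/\delta-1)},\qquad\langle\tilde\gamma,1-2B_v\rangle=rc\cdot\frac{1+(v/c-1)/r}{1+(v/c-1)/\rho(s)}.$$

As $\int_0^1\tilde\gamma=\delta+rc$, in both cases $\rho(s)\ge r$ implies $\langle\tilde\gamma,p\rangle\le\delta/2$.

If $c\ge c_0$, each such $B_v$ has $s\le s_\delta\le s_0$, so $\rho(s)\ge r$ by Lemma 2. Then no $B_v$ exceeds the larger of the BEC and BSC values, and both of these channels are of the form $A_b$. If $c\le c_0$, each such $A_b$ has $s\ge s_\delta\ge s_0$, and the same argument applies with the families exchanged. ∎

## Appendix B: Proof of Theorem 3

### A. A Converse for Arbitrary Codebooks

The next lemma is a version, for continuous outputs and rank weights, of a special case of Somekh-Baruch's binary-input bound [15, Lemma 1]. We prove it directly.

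**Lemma 4.** *Let $\alpha,\beta$ be measurable, with $0\le\alpha\le1-p$, $0\le\beta\le p$ and $\langle\gamma,\alpha-\beta\rangle>\langle\gamma,1-2p\rangle$. Then*

$$C_\gamma(W_p)\le\int_0^1(\alpha+\beta)\Big[1-h\Big(\frac\beta{\alpha+\beta}\Big)\Big]du,\tag{11}$$

*where the integrand is zero when $\alpha+\beta=0$.*

*Proof.* Take codebooks with $M$ messages and error probability $P_e\to0$, and let $\underline{\mathsf X}$ be the sent codeword. Put $\mathsf L_n=\gamma(\mathsf U_n)$ if the $n$-th hard decision is correct, and $\mathsf L_n=-\gamma(\mathsf U_n)$ otherwise. On $W_p$, the pairs formed by $\mathsf U_n$ and the error indicator are i.i.d. and independent of the message. Let

$$\mathsf Q=\max_j\sum_{n:\,x_n(j)\ne\mathsf X_n}(-\mathsf L_n).$$

With $\gamma(\mathsf R_n/N)$ in place of $\gamma(\mathsf U_n)$, this quantity is zero under correct decoding and is always at most $N\sup\gamma$. So (2) gives $\mathbb E\mathsf Q=o(N)$.

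Now erase positions independently. A correct decision is kept with probability $\alpha/(1-p)$ and a wrong one with probability $\beta/p$, both evaluated at $\mathsf U_n$. Let $\mathsf Z_n$ be $(\mathsf U_n,\hat{\mathsf X}_n)$ if position $n$ is kept, and an erasure symbol otherwise. This defines a symmetric memoryless channel whose capacity $C_Z$ is the right side of (11). By hypothesis, its erasure probability $\epsilon$ is positive, and

$$\mathbb E[\mathsf L_n\mid n\text{ erased}]=-\tau<0 .$$

Let $\hat j$ minimize the metric with weights $\gamma(\mathsf U_n)$ over the kept positions. In the sum defining $\mathsf Q$ at $j=\hat j$, the kept positions contribute a nonnegative total. Given the message and $\underline{\mathsf Z}$, each erased term has mean $\tau$. Therefore

$$\mathbb E\mathsf Q\ge\tau\epsilon\sum_nP_n,\qquad P_n=\Pr[x_n(\hat j)\ne\mathsf X_n\mid n\text{ erased}],$$

and $\sum_nP_n=o(N)$.

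The erasure of position $n$ is independent of the message and of the other outputs. So Fano's inequality gives $H(\mathsf X_n\mid \mathsf Z_k,\,k\ne n)\le h(P_n)$. By concavity of $h$, we get $H(\underline{\mathsf X}\mid\underline{\mathsf Z})=o(N)$, and thus $H(\underline{\mathsf X})\le NC_Z+o(N)$. Finally, Fano's inequality for the original decoder gives $(1-P_e)\log M\le1+H(\underline{\mathsf X})$. ∎

### B. Proof of Part (a)

If $c\le c_0$, then $\delta\ge\delta_0>0.4$, and Theorem 1 gives $1-G^*(c)\le\delta+\Delta<1.5\delta$.

For $c\ge c_0$, take $\theta=2.2$ in (6):

$$\frac{1-G^*(c)}\delta\le1.1+\log(1+2^{-2.2})+\Big(\frac1{\delta_0}-1\Big)\log(1+2^{-2.2\rho_0})+\int_{1/\delta_0}^\infty\log\big(1+2^{-2.2f'(x)}\big)dx .$$

The second term is below $0.285$. For the others, put $x=1/h(s)$ and $\kappa=2f'(x)\ln2$. Since $h(s)\ln2=s\ell-\ln(1-s)\ge s(\ell+1)$, equation (10) gives

$$\kappa\ge\ell+2+\frac1\ell,\qquad dx=\frac{e^\ell\ln2}\kappa\,d\ell .$$

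For $s\le s_0<0.1$ we have $\ell>\ln9$, and hence $\kappa>4.65$. Using $\log(1+y)\le y/\ln2$ and $\rho_0=f'(1/\delta_0)$, the third term is at most $1.5e^{-1.1\cdot4.65}/\ln2<0.014$. The integral is at most

$$\int_{\ln9}^\infty\frac{e^{\ell-1.1(\ell+2)}}{\ell+2}\,d\ell\le e^{-2}\int_{0.41}^\infty\frac{e^{-y}}y\,dy<0.099 .$$

The total is below $1.498$.

For ORBGRAND, take the BSC with $s=h^{-1}(\delta)$. Apply Lemma 4 with $\alpha=(1-s)\mathbf 1_{(\sqrt s,1)}$ and $\beta=0$. Its hypothesis reads $(1-s)^2>1-2s$, which holds. Hence $1-\hat G_{\rm ORB}(c)\ge\sqrt s$, and $\sqrt s/h(s)\to\infty$ as $s\to0$.

### C. Proof of Part (b)

We use the facts that $1-h(\frac{1-y}2)\ge y^2/(2\ln2)$, and that the two sides are asymptotically equal as $y\to0$.

*Lower bounds.* Applying $\ln\cosh y\le y^2/2$ in (1) and optimizing $\theta$ gives

$$I_\gamma(p)\ge\frac{\langle\gamma,1-2p\rangle^2}{2\ln2\,\langle\gamma,\gamma\rangle}.$$

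For ORBGRAND and small $c$, the worst channel is the BEC, where $\langle u,1-2p\rangle=c-c^2/2$. As $\langle u,u\rangle=\frac13$, we obtain $G_{\rm ORB}(c)\ge(1-o(1))\,3c^2/(2\ln2)$.

For $\gamma_c$, the worst value of $\langle\gamma_c,1-2p\rangle$ is $\rho_0c$, by (8) and Lemma 3. Equation (10) gives $g'(x)^2\sim1/(8x\ln2)$ as $x\to\infty$. Therefore

$$\langle\gamma_c,\gamma_c\rangle=\rho_0^2c\Big(O(1)+\int_{1/c_0}^{1/c}g'(x)^2dx\Big)\sim\frac{\rho_0^2\,c\ln(1/c)}{8\ln2},$$

and $G^*(c)\ge(1-o(1))\,4c/\ln(1/c)$.

*Upper bound for ORBGRAND.* On the BEC, put $t=3c+c^{3/2}$. Let $\alpha,\beta=\frac12(1-t)(1\pm tu)$ on $(0,\delta)$, and let both vanish elsewhere. For small $c$ these are admissible in Lemma 4, since

$$\langle u,\alpha-\beta\rangle=(1-t)t\delta^3/3>c>\langle u,1-2p\rangle .$$

The right side of (11) is asymptotic to $t^2/(6\ln2)\sim3c^2/(2\ln2)$.

*Upper bound for all weights.* Put

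$$v_0=c\ln(1/c),\qquad\Lambda=\ln(1/v_0),\qquad\eta=\sqrt{2\ln2/\ln(1/c)},$$

and take $c$ so small that $\eta\le\frac15$. For $v_0\le v\le1$, define a profile $p_v$ by

$$1-2p_v=\sqrt{2c\ln2/v}\ \mathbf 1_{(1-v,1)} .$$

Then $I(p_v)\ge c$ and $1-2p_v\le\eta$. Average $1-2p_v$ against the probability measure proportional to $dv/(2v)$ on $[v_0,1]$ plus a unit mass at $v=1$. The result is

$$\psi(u)=\frac{\sqrt{2c\ln2}}{1+\Lambda/2}\,\max\{1-u,v_0\}^{-1/2},\qquad0<\psi\le\eta .$$

Given any $\gamma$, choose $v$ with $\langle\gamma,1-2p_v\rangle\le\langle\gamma,\psi\rangle$, and set

$$\alpha,\beta=\tfrac12\big(1-3\eta\pm(1+\eta)\psi\big).$$

Then $0\le\beta\le\alpha\le\frac12(1-\eta)\le p_v\le1-p_v$. Also

$$\langle\gamma,\alpha-\beta\rangle=(1+\eta)\langle\gamma,\psi\rangle>\langle\gamma,1-2p_v\rangle .$$

Lemma 4 now gives

$$\hat G_\gamma(c)\le(1+o(1))\frac{\langle\psi,\psi\rangle}{2\ln2}=(1+o(1))\frac{c\,(1+\Lambda)}{(1+\Lambda/2)^2}\sim\frac{4c}{\ln(1/c)}.$$

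The functions $\alpha$ and $\beta$ do not depend on $\gamma$, so neither does this bound. It therefore holds for $\hat G^*(c)$, and the proof is complete. ∎
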